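\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Recovery in the Hypergraph Stochastic Block Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cole and Zhu showed that a spectral algorithm exactly recovers the dense
$d$-uniform hypergraph stochastic block model even when the clusters have size
of order $\sqrt n$. We give a short, self-contained proof of their theorem, for
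the same algorithm and with $d$ allowed to grow. The point is that both
selection rules in the spectral phase of the algorithm are nearest-point rules.
One chain of three inequalities therefore shows that the selected set is close
to the leading eigenspace, and hence to a cluster. The resulting error is
quadratic in the noise-to-signal ratio, where the earlier bound was linear.
Consequently the theorem holds under a weaker, non-asymptotic hypothesis and
with a smaller failure probability.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hypergraph clustering}
When data record interactions among several objects at once, clustering the
objects amounts to partitioning the vertices of a hypergraph. A standard test of
a clustering method is to hide a partition in a random hypergraph and ask
whether the method finds it. This paper concerns the dense case, in which the
hyperedge probabilities are fixed and the difficulty comes from having many
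small clusters.

\subsection{Hypergraph stochastic block models}
We use the following form of the model of Ghoshdastidar and
Dukkipati~\cite{GD}.

\begin{definition}[Hypergraph stochastic block model]
Let $n=ks$, $2\le d\le s$ and $0\le q<p\le1$. Fix a partition
$\CC=\{C_1,\dots,C_k\}$ of $[n]$ into \emph{clusters} of size $s$. To the
$d$-subsets $e$ of $[n]$ attach independent Bernoulli variables $T_e$, with mean
$p$ if $e$ lies inside a cluster and mean $q$ if it does not. The hypergraph $H$
has as its hyperedges the sets $e$ with $T_e=1$, and we write
$H\sim H(n,d,\CC,p,q)$.
\end{definition}

An algorithm that is given $H$ and $s$ \emph{exactly recovers} $\CC$ if it
outputs the sets $C_1,\dots,C_k$ in some order.

\subsection{Our results}
We give a simpler proof of the following theorem.

\begin{theorem}[Cole and Zhu {\cite[Theorem 1.4]{CZ}}]\label{thm:intro}
Fix $p$, $q$ and $d$. There are a constant $c=c(p,q,d)$ and a deterministic
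polynomial-time algorithm with the following property. If $n$ is large and
$s\ge c\sqrt n$, then the algorithm exactly recovers $\CC$ from
$H\sim H(n,d,\CC,p,q)$ with probability $1-\exp(-\Omega(\sqrt n))$.
\end{theorem}

The precise form of this result, \cite[Theorem 2.1]{CZ}, names the algorithm,
lets $d$ grow with $n$, and bounds the failure probability explicitly. We prove
that form, with its original constants, as Corollary~\ref{cor:CZ}. It is a
special case of Theorem~\ref{thm:main}, which also contains the sparse result
\cite[Theorem B.3]{CZ}. Beyond elementary linear algebra, we use only
Hoeffding's inequality and the standard net on the sphere.

\subsection{Why is the proof shorter?}
The algorithm computes a spectral projector $P$, rounds each column of $P$ to a
set of $s$ vertices, and keeps the set $W$ for which $\|P\1_W\|$ is largest. The
heart of the matter is to show that $W$ is nearly a cluster.

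The proof in~\cite{CZ} passes back and forth between $P$ and the projector $Q$
onto the span of the cluster indicators. It bounds $P-Q$ in two norms, finds a
rounded column that is near a cluster, and returns to $P$ to see that this
column has a high score. It then goes back to $Q$ and solves an optimization
problem to see that every set with a high score is near a cluster. The bounds on
$P-Q$ are quoted from~\cite{Cole}, and the existence of a high-scoring column is
quoted from~\cite{CFR}.

We look instead at the distance from $\1_W$ to the range of $P$, which is the
quantity the algorithm minimizes. A column of $P$ already lies in that range, so
after rounding, its distance from the range is at most the rounding error. This
is inequality~\eqref{eq:chain}, and it makes the round trip unnecessary. It
remains to know that the range of $P$ lies near the range of $Q$. That one-sided
statement holds because $I-Q$ annihilates the expected adjacency matrix, once
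its diagonal has been shifted.

\subsection{Comparison with previous results}
The table lists what changes. In it, $\varepsilon$ is the upper bound on the
noise-to-signal ratio that appears in Corollary~\ref{cor:CZ}.

\begin{center}
\small
\begin{tabular}{p{3.1cm}p{6.9cm}p{4.6cm}}
\hline\hline
Step & Proof in \cite{CZ} & This paper\\[0.5ex]
\hline
Locating the eigenspace
 & Spectrum of the mean, Weyl's inequality, and a perturbation lemma proved by
   contour integration in \cite{Cole}
 & One matrix identity and Courant--Fischer (Lemma~\ref{lem:angle})\\[1ex]
$W$ is near a cluster
 & Lemma 17 of \cite{CFR}, then a constrained quadratic maximization
 & The chain \eqref{eq:chain} (Lemma~\ref{lem:round})\\[1ex]
Correcting $W$
 & Sums of products of binomial coefficients, estimated for large $n$
 & One binomial coefficient (Lemma~\ref{lem:count})\\[1ex]
Wrong vertices in $W$ & At most $6\varepsilon s$ & At most $6\varepsilon^2s$\\
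\hline
\end{tabular}
\end{center}

Several ingredients are not new. The algorithm is that of~\cite{CZ}, which
adapts the graph algorithm of Cole, Friedland and Reyzin~\cite{CFR}. Correcting
a spectral guess by counting neighbors is familiar from Alon, Krivelevich and
Sudakov~\cite{AKS}. The estimates in Section~\ref{sec:conc} follow
\cite[Theorem 4.3 and Lemma 7.1]{CZ}, and the device of securing them for all
rounds in advance comes from~\cite{CFR}. Lemma~\ref{lem:angle} is an easy case
of the $\sin\Theta$ theorem of Davis and Kahan~\cite{DK}. The last inequality
in~\eqref{eq:chain} and the averaging over columns appear, in Frobenius-norm
form, in the proof of \cite[Lemma 17]{CFR}. Our contribution is the direct
argument of Lemma~\ref{lem:round} and the shorter analysis built around it. All
of our lemmas are proved in full.

Other algorithms also reach clusters of size of order $\sqrt n$. For graphs,
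convex relaxation does so; see Chen and Xu~\cite{CX}. Lee, Kim and
Chung~\cite{LKC} analyze a semidefinite program for hypergraphs with $d$ fixed,
using a spectral bound obtained by the Friedman--Kahn--Szemer\'edi method. Their
result allows unequal clusters and is stronger than ours for sparse hypergraphs.
Alaluusua and Vinay Kumar~\cite{AK} recover a single planted clique from the
adjacency matrix by a leave-one-out analysis. These works concern different
algorithms and do not give \cite[Theorem 2.1]{CZ}.

\section{Spectral algorithm and main results}

For $U\subseteq[n]$, let $A_U$ be the \emph{adjacency matrix} of the
subhypergraph induced on $U$. It is indexed by $U$, its diagonal is zero, and
for $u\ne v$ its $(u,v)$ entry counts the hyperedges $e$ with
$\{u,v\}\subseteq e\subseteq U$. For a vertex $u$ and a set $W$, let $N_{u,W}$
count the $(d-1)$-subsets $S$ of $W$ for which $S\cup\{u\}$ is a hyperedge. We
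write $\1_W$ for the indicator vector of $W$, and $\|\cdot\|$ for the Euclidean
norm of a vector or the spectral norm of a matrix.

\begin{algorithm}[h]
\caption{(Algorithm 1 of \cite{CZ})}\label{alg}
Given $H$ and $s$, start with $U=[n]$ and repeat the following round until $U$
is empty. Ties are broken by any fixed rule.
\begin{enumerate}
\item Put $j=|U|/s$. Let $P$ be the orthogonal projector onto the span of $j$
orthonormal eigenvectors of $A_U$ belonging to its $j$ largest
eigenvalues.\label{step:P}
\item For each $v\in U$, form $W_v$ from $v$ and the $s-1$ vertices
$u\in U\setminus\{v\}$ for which $P_{uv}$ is largest.\label{step:Wv}
\item Among the sets $W_v$, choose a set $W$ that maximizes
$\|P\1_W\|$.\label{step:W}
\item Output the set of the $s$ vertices $u\in U$ for which $N_{u,W}$ is
largest, and remove it from $U$.\label{step:C}
\end{enumerate}
\end{algorithm}

Throughout the paper,
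\[
\delta=p-q,\qquad g=\delta s\binom{s-2}{d-2},\qquad
\Delta=6d\sqrt{d\binom n{d-1}},\qquad L=\binom s{d-1}.
\]
Here $g$ measures the signal in $A_U$, and $\Delta$ will bound the noise. In the
next theorem no parameter is assumed to be constant or large.

\begin{theorem}\label{thm:main}
Let $H\sim H(n,d,\CC,p,q)$, and suppose that
\begin{equation}\label{eq:hyp}
4pd\le\delta s\qquad\text{and}\qquad g\ge8\Delta\sqrt{d/\delta}.
\end{equation}
Then Algorithm~\ref{alg} exactly recovers $\CC$ with probability at least
$1-\exp(-n)-nk\exp(-\delta^2L/8)$.
\end{theorem}

We first deduce the statements of Cole and Zhu. The positivity of $g-2\Delta$
below is implicit in their hypothesis, and is required explicitly in the proof
of \cite[Theorem 5.4]{CZ}.

\begin{corollary}[{\cite[Theorem 2.1]{CZ}}]\label{cor:CZ}
Let $p$ and $q$ be constant, let $d=o(s)$, and suppose that
\[
0<\frac{\Delta}{g-2\Delta}\le\varepsilon\le\frac{\delta}{32d}.
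\]
For large $n$, Algorithm~\ref{alg} exactly recovers $\CC$ with probability at
least
\[
1-2^k\exp(-s)-nk\exp\left(-\varepsilon^2\binom{s-1}{d-1}\right).
\]
\end{corollary}

\begin{proof}
Since $d=o(s)$, we have $4pd\le\delta s$ for large $n$. Also
$g\ge32\Delta d/\delta\ge8\Delta\sqrt{d/\delta}$. So Theorem~\ref{thm:main}
applies. Its probability is at least the one claimed, because $s\le n$,
$\varepsilon^2\le\delta^2/8$ and $\binom{s-1}{d-1}\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Put $r=d-1$. The second condition in~\eqref{eq:hyp} reads
$\delta^{3/2}s\binom{s-2}{r-1}\ge48d^2\binom nr^{1/2}$. We have
\[
s\binom{s-2}{r-1}\ge\binom{s-1}r\ge\Big(\frac s{2r}\Big)^r,\qquad
\binom nr\le\Big(\frac{3n}r\Big)^r,\qquad 48d^2\le48\cdot4^r\le192^r.
\]
Taking $r$th roots and using $384\sqrt3<700$, we see that the condition holds
whenever
\begin{equation}\label{eq:size}
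s\ge700\sqrt{nd}\;\delta^{-3/(2d-2)}.
\end{equation}
Take $c=700\sqrt d\,\delta^{-3/(2d-2)}$. For $s\ge c\sqrt n$ and large $n$, the
first condition in~\eqref{eq:hyp} holds too. As $L\ge s$, the failure
probability in Theorem~\ref{thm:main} is $\exp(-\Omega(\sqrt n))$. The running
time is discussed in Section~\ref{sec:time}.
\end{proof}

Condition~\eqref{eq:size} also gives \cite[Theorem 2.2]{CZ}, where the power of
$1/\delta$ is the larger number $2/(d-1)$. It gives the sparse result
\cite[Theorem B.3]{CZ} as well. Indeed, suppose that $k$ and $d$ are fixed,
$p=O(\delta)$, and $\delta\ge(700^2k^2d/n)^{(d-1)/3}$. Then~\eqref{eq:size}
holds, $4pd\le\delta s$ for large $n$, and $\delta^2L=\Omega(n^{(d-1)/3})$, so
the failure probability tends to zero.

Sections~\ref{sec:conc}--\ref{sec:correct} prove Theorem~\ref{thm:main}. All of
the probability is in Section~\ref{sec:conc}. Section~\ref{sec:approx} treats
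Steps~\ref{step:P}--\ref{step:W}, Section~\ref{sec:count} treats
Step~\ref{step:C}, and Section~\ref{sec:correct} puts them together.

\subsection{Running time}\label{sec:time}
Each of the $k$ rounds makes two passes over the hyperedges, diagonalizes one
symmetric matrix, and performs $O(n^3)$ further arithmetic operations. As
in~\cite{CZ}, we count diagonalization as a polynomial-time step. The algorithm
is thus deterministic and, for fixed $d$, polynomial in $n$. It does not use $p$
or $q$.

\section{Concentration of spectral norms and hyperedge counts}\label{sec:conc}

We use two standard facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite[Theorem 2]{Hoe}. Let
$Z=\sum_ea_e(T_e-\E T_e)$, where the $a_e$ are fixed real numbers with
$\sum_ea_e^2\le\sigma^2$. For $t>0$, each of the events $Z\ge t$ and $Z\le-t$
has probability at most $\exp(-2t^2/\sigma^2)$.
\item \emph{The $1/4$-net} \cite[Lemmas 5.2 and 5.4]{Ver}. There is a set
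$\mathcal N$ of at most $9^m$ unit vectors in $\R^m$ such that
$\|M\|\le2\max_{x\in\mathcal N}|x^\top Mx|$ for every symmetric $m\times m$
matrix $M$.
\end{itemize}

\begin{lemma}\label{lem:norm}
With probability at least $1-\exp(-n)$,
\begin{equation}\label{eq:norm}
\|A_U-\E A_U\|\le\Delta\qquad\text{for every nonempty }U\subseteq[n].
\end{equation}
\end{lemma}

\begin{proof}
Fix $U$ and a unit vector $x\in\R^U$. Then
$x^\top(A_U-\E A_U)x=\sum_{e\subseteq U}a_e(T_e-\E T_e)$, where $a_e$ is the sum
of $x_ux_v$ over the ordered pairs of distinct vertices of $e$. Each pair lies
in at most $\binom{n-2}{d-2}$ sets $e$, so Cauchy--Schwarz gives
\[
\sum_{e\subseteq U}a_e^2\le d^2\binom{n-2}{d-2}\sum_{u,v\in U}x_u^2x_v^2
\le\frac{d^3}n\binom n{d-1}=\frac{\Delta^2}{36n}.
\]
Hence $|x^\top(A_U-\E A_U)x|\ge\Delta/2$ has probability at most $2\exp(-18n)$.
Summing over all $U$ and all $x$ in the net for $\R^U$ bounds the failure
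probability by $2^n\cdot9^n\cdot2\exp(-18n)\le\exp(-n)$.
\end{proof}

\begin{lemma}\label{lem:deg}
Suppose that $4pd\le\delta s$. With probability at least
$1-nk\exp(-\delta^2L/8)$, every cluster $C$ satisfies
\begin{equation}\label{eq:deg}
N_{u,C}>(q+\delta/2)L\ \text{ for all }u\in C,\qquad
N_{u,C}<(q+\delta/4)L\ \text{ for all }u\notin C.
\end{equation}
\end{lemma}

\begin{proof}
The count $N_{u,C}$ is a sum of at most $L$ of the variables $T_e$. If
$u\notin C$, its mean is $qL$. If $u\in C$, its mean is
$p\binom{s-1}{d-1}=p\big(1-\frac{d-1}s\big)L\ge(q+3\delta/4)L$. Apply
Hoeffding's inequality with $t=\delta L/4$ to each of the $nk$ pairs $(u,C)$.
\end{proof}

\section{Constructing an approximate cluster}\label{sec:approx}

In this section $U$ is a union of $j\ge1$ clusters, and $P$, $W_v$ and $W$ are
computed from $U$ by Steps~\ref{step:P}--\ref{step:W}. For $u,v\in U$, put
$Q_{uv}=1/s$ if $u$ and $v$ share a cluster (in particular if $u=v$), and
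$Q_{uv}=0$ otherwise. Then $Q$ is the orthogonal projector of rank $j$ onto the
vectors in $\R^U$ that are constant on each cluster. Set
\[
\eta=\|(I-Q)P\|.
\]

\begin{lemma}\label{lem:angle}
If \eqref{eq:norm} holds and $g>\Delta$, then $\eta\le\Delta/(g-\Delta)$.
\end{lemma}

\begin{proof}
Let $M=A_U-\E A_U$, let $J$ be the all-ones matrix, and let
$b=q\binom{|U|-2}{d-2}$. An off-diagonal entry of $\E A_U$ equals $b+g/s$ within
a cluster and $b$ between clusters. Therefore
\[
B:=A_U+(b+g/s)I=gQ+bJ+M.
\]
On the $j$-dimensional range of $Q$ we have $x^\top Bx\ge(g-\Delta)\|x\|^2$. By
the Courant--Fischer formula, the $j$ largest eigenvalues of $B$ are at least
$g-\Delta$. The range of $P$ is spanned by eigenvectors for these eigenvalues,
so each $x$ in it can be written as $By$ with $\|y\|\le\|x\|/(g-\Delta)$. Since
$(I-Q)Q=(I-Q)J=0$,
\[
\|(I-Q)x\|=\|(I-Q)My\|\le\frac{\Delta}{g-\Delta}\|x\|.\qedhere
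\]
\end{proof}

The next lemma is the main step. All it uses about $P$ is that $P$ is an
orthogonal projector of rank $j$.

\begin{lemma}\label{lem:round}
Some cluster $C\subseteq U$ satisfies $|W\setminus C|\le6\eta^2s$.
\end{lemma}

\begin{proof}
Write $P_v$ and $Q_v$ for the $v$th columns of $P$ and $Q$. Every set
$S\subseteq U$ of size $s$ satisfies
\[
\|\1_S-sP_v\|^2=s+s^2\|P_v\|^2-2s\sum_{u\in S}P_{uv},\qquad
\|(I-P)\1_S\|^2=s-\|P\1_S\|^2.
\]
So $W_v$ minimizes the first quantity among the sets of size $s$ that contain
$v$, and $W$ minimizes the second among the sets $W_v$. It follows that for
every $v\in U$,
\begin{equation}\label{eq:chain}
\|(I-P)\1_W\|\le\|(I-P)\1_{W_v}\|\le\|\1_{W_v}-sP_v\|\le\|sQ_v-sP_v\|.
\end{equation}
The middle inequality holds because $sP_v$ lies in the range of $P$, and the
last because $sQ_v$ is the indicator of the cluster containing $v$.

Since $\tr P=\tr Q=j$, and $P(I-Q)P$ has norm $\eta^2$ and rank at most $j$,
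\[
\sum_{v\in U}\|Q_v-P_v\|^2=2j-2\tr(QP)=2\tr\big(P(I-Q)P\big)\le2j\eta^2.
\]
Squaring~\eqref{eq:chain} and averaging over the $js$ vertices $v$ gives
$\|(I-P)\1_W\|^2\le2\eta^2s$. Hence
\[
\|(I-Q)\1_W\|\le\|(I-P)\1_W\|+\|(I-Q)P\1_W\|\le(\sqrt2+1)\,\eta\sqrt s.
\]
Let $C$ be a cluster with the largest intersection with $W$. Then
$\|Q\1_W\|^2=\frac1s\sum_i|W\cap C_i|^2\le|W\cap C|$, and so
\[
|W\setminus C|\le s-\|Q\1_W\|^2=\|(I-Q)\1_W\|^2\le6\eta^2s.\qedhere
\]
\end{proof}

\section{Exact recovery by counting hyperedges}\label{sec:count}

The following lemma is deterministic, so it may be applied to a set $W$ that
depends on $H$.

\begin{lemma}\label{lem:count}
Let $C$ be a cluster satisfying~\eqref{eq:deg}. If $|W|=s$ and
$|W\setminus C|\le\delta s/(8d)$, then $N_{u,W}>N_{v,W}$ for all $u\in C$ and
$v\notin C$.
\end{lemma}

\begin{proof}
A $(d-1)$-subset of $W$ that is not a subset of $C$ contains a vertex of
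$W\setminus C$. The number of such subsets is therefore at most
\[
|W\setminus C|\binom{s-1}{d-2}=|W\setminus C|\,\frac{d-1}s\,L\le\frac{\delta L}8.
\]
As $|C\setminus W|=|W\setminus C|$, the same holds with $W$ and $C$ exchanged.
Thus $|N_{w,W}-N_{w,C}|\le\delta L/8$ for every vertex $w$,
and~\eqref{eq:deg} gives $N_{u,W}>(q+3\delta/8)L>N_{v,W}$.
\end{proof}

\section{Proof of the algorithm's correctness}\label{sec:correct}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:norm} and~\ref{lem:deg}, with the stated probability
\eqref{eq:norm} holds and every cluster satisfies~\eqref{eq:deg}. Fix any $H$
with these properties, and consider a round in which $U$ is a nonempty union of
clusters.

Since $d/\delta\ge1$, condition~\eqref{eq:hyp} gives
$g-\Delta\ge7\Delta\sqrt{d/\delta}$. Hence $\eta^2\le\delta/(49d)$ by
Lemma~\ref{lem:angle}, and Lemma~\ref{lem:round} provides a cluster
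$C\subseteq U$ with
\[
|W\setminus C|\le\frac{6\delta s}{49d}\le\frac{\delta s}{8d}.
\]
For $u\in U$, the count $N_{u,W}$ involves only hyperedges inside $U$, so
earlier deletions do not affect it. By Lemma~\ref{lem:count},
Step~\ref{step:C} outputs exactly $C$, and what remains of $U$ is again a union
of clusters. The first round has $U=[n]$, so by induction the $k$ rounds output
the $k$ clusters.
\end{proof}

\end{document}
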